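# Near-optimal guarantees for global optimization of low-rank landscapes with a visible optimum

Claude

*Autonomous unpublished manuscript*

**Low-rank learning can guide evolutionary computation to a global optimum, but the guarantee given for the EVOLER framework relies on reconstructing the whole landscape, at a cost exponential in the dimension. Here we show that reconstruction is unnecessary. Consider a bounded function of $d$ variables, with at most $N$ values each, whose tensor-train unfoldings are entrywise within $\eta$ of rank $r$. Assume that one global minimizer is *visible*: in each unfolding, its column is likely to be close to a combination of $m$ random columns with coefficients of total size at most $\beta$. An optimistic search then comes within $45d\beta\sqrt r\,\eta$ of the minimum, with high probability, using $dNrm$ evaluations up to logarithmic factors. For fixed rank, its running time is polynomial in the other parameters and in the ratio of the function's range to $\eta$. We prove that the evaluation count is optimal up to logarithms when $m\ge6r$ and $d\ge4\log_2m$. We prove the same for the error, among algorithms with polynomial budgets, when $d$ is large, $N\ge\max(d,r)$ and $m\ge r\ln 2r$. Both lower bounds assume mild further restrictions on the parameters.**

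Population-based optimizers seldom come with a guarantee of global optimality. Li et al. [1] proposed to supply one by learning a low-rank model of the objective and starting a local search near the minimizer of that model. For a two-dimensional grid sampled along $s$ rows and columns, their main result reads

$$\Pr\{\mathbf x^T\to\mathbf x^*\}>(1-\epsilon)\,\frac2\pi\arctan\frac{\Delta f}{\Delta E(s)}.$$

Here $\Delta f$ separates the best and second-best local optimum values, and $\Delta E(s)$ bounds the root-mean-square residual. In $d$ dimensions their reconstruction uses $O(ds^{d-1}N)$ samples.

This leaves open how to avoid the exponential cost, and which hypotheses a worst-case guarantee needs. Low rank alone is insufficient. An $N\times N$ matrix whose only nonzero entry is $-1$ has rank one, yet finding that entry takes order $N^2$ evaluations. Viewed as a perturbation of zero, the same matrix shows that a small root-mean-square residual is also insufficient. The displayed bound therefore needs further hypotheses.

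Tensor-train cross approximation [2] avoids the exponential cost in practice and underlies several heuristic optimizers [3,4]. Its standard error bounds presuppose good pivots and contain a factor raised to the power $\lceil\log_2d\rceil$ [5–7]. Even for an explicitly given tensor train, the guarantee for beam search loses an exponential factor [8]. Adaptive completion [9] needs incoherence of entire subspaces, and its cost is exponential in the tensor order. Query learning of low-rank sequence models [10,11] gives accuracy on average, which does not locate an optimum. Optimistic methods for low-rank decision processes [12] assume a well-conditioned stochastic model.

In this article we give a search procedure that needs, beyond approximate low rank, a condition on the optimum alone. Its evaluation count and error are both linear in $d$ up to logarithms. It succeeds on landscapes that cannot be reconstructed from polynomially many evaluations. To our knowledge, neither this guarantee nor the matching lower bounds were previously known.

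Several ingredients come from earlier work. Bounding coefficient vectors so that errors add along a sequence follows refs. 10 and 11, which are technically closest to ours. Optimism with elimination follows refs. 13 and 14. We also use counterexample bisection [15], sequential experimental design [16], dynamic programming on nets [17] and a semidefinite relaxation for subspace fitting [18]. The use of nearly orthogonal vectors in the error lower bound follows refs. 19 and 20.

## Global optimization without reconstruction

Let $X=X_1\times\dots\times X_d$, with $d\ge2$ and $|X_k|\le N$. We have evaluation access to $f:X\to[-F,F]$, and we fix a tolerance $0<\eta\le F$. Each *cut* $k\in\{1,\dots,d-1\}$ splits a point into a prefix $u=x_{\le k}$ and a suffix $w=x_{>k}$. The matrix with entries $f(uw)$ is the $k$th *unfolding*.

### Low rank and visibility

We say that $f$ has **$\eta$-rank at most $r$** if, at every cut, some matrix $G_k$ of rank at most $r$ satisfies $|f(uw)-G_k(u,w)|\le\eta$ for all $u,w$. The matrices $G_k$ are unknown and need not come from a common tensor.

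Let $m\ge1$ be an integer and $\beta\ge1$. A point $x^*$ is **$(m,\beta)$-visible** if the following holds at every cut. For independent uniform suffixes $s_1,\dots,s_m$, with probability at least $1/2$ there is $b\in\mathbb R^m$ with $\|b\|_1\le\beta$ and

$$\Big|f(ux^*_{>k})-\sum_{j=1}^m b_jf(us_j)\Big|\le2\beta\eta\qquad\text{for every prefix }u.\tag{1}$$

Other columns need not have such a representation.

### Optimistic search

The search maintains weighted test prefixes at each cut. In each round it proposes a point together with an explanation of its value in terms of random columns. Among explanations consistent with the tests, it chooses a nearly lowest predicted value. A visible optimum always has a consistent explanation, so the prediction cannot be much above the optimum. If the true value is close to the prediction, the search stops. Otherwise the discrepancy yields a new test, and low rank limits how often this can happen.

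**Theorem 1.** *Given $r,m,\beta,\eta,F$ and $\delta\in(0,1)$, put*

$$M=m\lceil\log_2(d/\delta)\rceil,\qquad R=\big\lceil r\ln(1+16rF^2/\eta^2)\big\rceil.$$

*There is a randomized algorithm that makes at most*

$$dRM\,\big(N+\lceil\log_2d\rceil+2\big)$$

*evaluations and $\operatorname{poly}(d,N,M)\,(2rF/\eta)^{O(r)}$ arithmetic operations, with the following property. If $f$ has $\eta$-rank at most $r$ and $x^*$ is $(m,\beta)$-visible, then with probability at least $1-\delta$ it returns $\hat x$ with*

$$f(\hat x)\le f(x^*)+45\,d\beta\sqrt r\,\eta.\tag{2}$$

*If $x^*$ is visible but the rank hypothesis is false, the algorithm may report failure. The probability that it returns a point violating (2) is still at most $\delta$.*

### Evolutionary computation

Theorem 1 can replace the first stage of EVOLER. Let $X$ be a grid in a possibly continuous domain on which the objective has minimum $f^*$. Suppose that every non-global local minimum has value at least $f^*+\Delta f$. Consider any second stage that starts at $\hat x$ and ends at a local minimum of value at most $f(\hat x)$.

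**Corollary 2.** *Suppose that $f$ has $\eta$-rank at most $r$ on the grid, and that some $(m,\beta)$-visible grid point has value at most $f^*+\zeta$. If*

$$\Delta f>\zeta+45\,d\beta\sqrt r\,\eta,$$

*then the second stage ends at a global minimum with probability at least $1-\delta$.*

Indeed, (2) gives $f(\hat x)<f^*+\Delta f$, and every local minimum below that level is global. Above this gap threshold there is no arctangent factor, and the failure probability decreases exponentially with the first-stage budget.

## Results

### Problems with a visible optimum

Let $V_k$ be the row space of $G_k$, regarded as a space of functions of the suffix. Let $s$ denote a uniform suffix.

**Proposition 3.** *Suppose that $f$ has $\eta$-rank at most $r$.*

1. *Let $\beta\ge1$ and $p>0$. If $\Pr\{|v(s)|\ge|v(x^*_{>k})|/\beta\}\ge p$ for all $k$ and $v\in V_k$, then $x^*$ is $(\lceil6r/p\rceil,\beta)$-visible.*
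2. *Let $\kappa\ge1$. If $\max_wv(w)^2\le\kappa\,\mathbb E\,v(s)^2$ for all $k$ and $v\in V_k$, then every point is $(\lceil8\kappa\ln2r\rceil,\sqrt{2\kappa})$-visible.*
3. *If the $G_k$ are unfoldings of a sum of terms involving at most $q$ variables each, then part 2 applies with $\kappa=(dN)^q$.*
4. *Let $f=f_0+f_1$, where $f_0$ is a sum of univariate functions minimized at $x^*$. Let $f_1\ge0$ have unfoldings of rank at most $r-2$ and vanish whenever $x_d\in Y$, where $Y$ contains $x_d^*$ and at least half of $X_d$. Then $x^*$ minimizes $f$, and part 1 applies with $p=1/(4dN)$ and $\beta=\sqrt{2dN}$.*

With $\kappa=\mu r$, part 2 is the usual incoherence condition, imposed on one side only. Theorem 1 then gives error at most $64dr\sqrt\mu\,\eta$ from $dN\mu r^2$ evaluations, up to logarithms.

Part 3 covers the Sphere, Rastrigin and Schwefel benchmarks ($r=2$, $q=1$). It also covers the Rosenbrock function, and power dispatch with a quadratic penalty for the balance constraint ($r=3$, $q=2$). Each may carry an arbitrary perturbation of size $\eta$.

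Part 4 separates optimization from reconstruction. The term $f_1$ may be a single spike at an unknown position. Reconstructing $f$ uniformly then requires order $N^d$ evaluations, whereas Theorem 1 needs polynomially many.

### Limits of any search procedure

The following bounds apply to all adaptive randomized algorithms, regardless of running time.

**Theorem 4.**

*(a) Let $N,r\ge3$, $m\ge6r$ and $d\ge4\log_2m$. There is a family of functions $X\to[-4,4]$ with unfoldings of rank at most $r$, each having a global minimizer that is $(m,4)$-visible for every $\eta>0$. Any algorithm achieving error less than $1$ with probability at least $1/2$ on every member needs at least $dNrm/384-1$ evaluations.*

*(b) Let $t\ge1$ be an integer, $\beta\ge2$, $r\ge3$, $m\ge r\ln2r$ and $N\ge\max(d,r)$. Suppose that $d\ge8t\log_2\beta$ and $d\beta\sqrt r>48t^{3/2}$. For every $\eta>0$ there is a family of functions of $\eta$-rank at most $r$, bounded by $F=d^2\beta^2r\eta$, each having an $(m,\beta)$-visible global minimizer. Any algorithm making at most $2^t/12-1$ evaluations has, on some member and with probability at least $3/4$, error at least*

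$$\frac{d\beta\sqrt r\,\eta}{48\,t^{3/2}}.$$

*If also $r\ge12t+2$, these functions have $\Delta f$ at least half this quantity, with local minima defined by single-variable changes.*

Theorem 1 solves the family in (a) with $\eta=1/(400d\sqrt r)$, so its evaluation count is optimal up to logarithms. For a polynomial budget, $t$ in (b) is logarithmic. Thus, in the stated ranges, the error in (2) and the gap threshold in Corollary 2 are also optimal up to logarithms.

### Running time

Unless $\mathrm{NP}=\mathrm{RP}$, the running time cannot be polynomial in all parameters including $r$. The Max-Cut objective has unfolding ranks at most $d+2$, is bounded by $d^2$, and satisfies Proposition 3(3) with $q=2$. It is integer valued, so an inverse-polynomial $\eta$ gives an exact solution.

Similarly, the Partition objective $(\sum_ia_ix_i)^2$ on $\{\pm1\}^d$ has rank at most three and $q=2$. Under the same assumption, it rules out time polynomial in $\log(F/\eta)$ at fixed rank. See ref. 21 for related hardness results.

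## Discussion

For approximately low-rank objectives, the cost of global optimization can be bounded by how well random samples represent the optimum. The parameter $m$ governs the number of evaluations, and $\beta$ governs the tolerable residual.

Our theorem is not a formal generalization of the bound of Li et al. It assumes visibility and an entrywise residual, and the single-entry example shows why hypotheses of this kind are needed. For $d>2$ it uses unfolding ranks in a fixed variable order, whereas their reconstruction uses multilinear rank. The latter says little by itself at large $d$, since every function on $\{0,1\}^d$ has multilinear rank at most two.

The algorithm cannot be misled by an underestimated rank, but visibility remains an assumption. The cost of the second stage is not included in our bounds, and we report no numerical experiments. We leave open whether the error must be linear in $d$ when $N$ is bounded.

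## Methods

### Chains and tests

Put $\tau=\beta\eta$ and $\Gamma=45\sqrt r\,\tau$. For $1\le k<d$, draw independent uniform suffixes $s_{k,1},\dots,s_{k,M}$ and let $B_k=\{b\in\mathbb R^M:\|b\|_1\le\beta\}$. For $k=d$, use the single empty suffix and $B_d=\{1\}$. For a prefix $u$ of length $k$, define

$$L_k(u,b)=\sum_jb_jf(us_{k,j}).$$

Let $\mathcal E$ be the event that, for every $k$, some $b_k^*\in B_k$ satisfies

$$|L_k(u,b_k^*)-f(ux^*_{>k})|\le2\tau\qquad\text{for all }u.\tag{3}$$

This is automatic for $k=d$. At any other cut, split the sample into $\lceil\log_2(d/\delta)\rceil$ batches of size $m$. By visibility, all batches fail (1) with probability at most $\delta/d$. Hence $\Pr(\mathcal E)\ge1-\delta$.

At each cut $k$ we keep a list $P_k$ of test prefixes, initially empty, with repetitions allowed. The tests have positive weights $\pi_k(p)$ of total at most one. In addition, $P_0$ consists of the empty prefix with weight one, and $P_d$ is always empty. Equip $\mathbb R^{P_k}$ with the norm $\|z\|_k^2=\sum_p\pi_k(p)z(p)^2$. For $\xi\in X_k$, define matrices by

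$$A_kb=\big(L_k(p,b)\big)_{p\in P_k},\qquad T_k(\xi)b=\big(L_k(p\xi,b)\big)_{p\in P_{k-1}}.$$

A *chain* is a point $x$ together with vectors $b_k\in B_k$ for $1\le k\le d$. Its *defect* at cut $k$ is

$$\|T_{k+1}(x_{k+1})b_{k+1}-A_kb_k\|_k.$$

We write $h_k=L_k(x_{\le k},b_k)$. Then $h_1=T_1(x_1)b_1$ is the predicted value and $h_d=f(x)$ is the true value.

### The search procedure

Evaluate the entries of all $T_1(\xi)$, then repeat the following steps.

1. Obtain a chain from Lemma 5. If that procedure fails, report failure.
2. Evaluate $h_d$. If $h_d-h_1\le(d-1)\Gamma$, return $x$.
3. Otherwise, find a cut $k$ with $h_{k+1}-h_k>\Gamma$ by bisection. If $h_j-h_i>(j-i)\Gamma$, then one of the two halves of $[i,j]$ has the same property.
4. If $P_k$ already has $R$ tests, report failure. Otherwise multiply its weights by $r/(r+1)$ and append $x_{\le k}$ with weight $1/(r+1)$. Evaluate the new rows of $A_k$ and of all $T_{k+1}(\xi)$.

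### Proposing an optimistic chain

**Lemma 5.** *From the stored matrices, in $\operatorname{poly}(d,N,M)(2rF/\eta)^{O(r)}$ operations, one can either report failure or return a chain with all defects at most $14\tau$. On $\mathcal E$, any returned chain satisfies $h_1\le f(x^*)+8\tau$. On $\mathcal E$, the procedure does not fail if $f$ has $\eta$-rank at most $r$.*

*Proof.* We first construct, for each cut, a finite set $Z_k$ containing a point within $2\tau$ of every $A_kb$ with $b\in B_k$. If $P_k$ is empty, take $Z_k=\{0\}$. Otherwise let $a_j$ be the columns of $A_k$. In the Euclidean space $(\mathbb R^{P_k},\|\cdot\|_k)$, solve the semidefinite program

$$\min_Y\ \max_j\,\langle a_j,Ya_j\rangle\qquad\text{subject to}\quad0\preceq Y\preceq I,\quad\operatorname{tr}(I-Y)\le r$$

to additive accuracy $\eta^2/8$. Report failure if the value obtained exceeds $9\eta^2/8$.

Under the rank hypothesis this failure cannot occur. Each $a_j$ is then within $\eta$ of the column space of $G_k$ restricted to $P_k$. The projector onto the orthogonal complement of that space is feasible and has value at most $\eta^2$.

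Let $H$ be spanned by the eigenvectors of $Y$ with eigenvalue below $1/2$. The trace constraint gives $\dim H\le2r$. Also

$$\operatorname{dist}(a_j,H)^2\le2\langle a_j,Ya_j\rangle\le9\eta^2/4.$$

Thus every $A_kb$ is within $3\tau/2$ of $H$ and has norm at most $\beta F$. A cubic lattice in $H$ with spacing $\tau/\sqrt{2r}$ has covering radius at most $\tau/2$. Truncating it gives a suitable $Z_k$ with at most $(2\sqrt{2r}F/\eta+3)^{2r}$ points.

Let $Z_0$ consist of the multiples of $\tau$ in $[-F-\tau,F+\tau]$, and let $Z_d=\{0\}$. For $1\le k\le d$ and each $(z,\xi,z')\in Z_{k-1}\times X_k\times Z_k$, solve the convex program

$$\min_{b\in B_k}\ \max\big\{\|T_k(\xi)b-z\|_{k-1},\ \|A_kb-z'\|_k\big\}\tag{4}$$

to additive accuracy $\tau$. If the value obtained is at most $7\tau$, create an edge from $z$ to $z'$ labelled $(\xi,b)$. Choose a path from $Z_0$ to $Z_d$ whose initial node $z_0$ is smallest, or report failure if none exists. By the triangle inequality, its labels form a chain with defects at most $14\tau$ and $h_1\le z_0+7\tau$.

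Now assume $\mathcal E$. Choose $z_0^*\in Z_0$ within $\tau$ of $f(x^*)$, and $z_k^*\in Z_k$ within $2\tau$ of $A_kb_k^*$ for $k\ge1$. By (3), $|T_1(x_1^*)b_1^*-z_0^*|\le3\tau$.

For $k\ge2$ and $p\in P_{k-1}$, both $L_k(px_k^*,b_k^*)$ and $L_{k-1}(p,b_{k-1}^*)$ are within $2\tau$ of $f(px^*_{>k-1})$. Therefore

$$\|T_k(x_k^*)b_k^*-z_{k-1}^*\|_{k-1}\le6\tau.$$

So (4) has optimum at most $6\tau$ for each triple $(z^*_{k-1},x_k^*,z_k^*)$, and all these edges are created. A path exists, and $h_1\le z_0^*+7\tau\le f(x^*)+8\tau$.

The convex programs can be solved to the stated accuracies by the ellipsoid method, in time polynomial in their size and in $\log(2F/\eta)$. The bound on $|Z_k|$ gives the operation count. ∎

### Bounding the number of tests

**Lemma 6.** *If $f$ has $\eta$-rank at most $r$, step 4 never reports failure.*

*Proof.* Fix a cut $k$. Choose a basis of the row space of $G_k$ from among its rows, with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. The entries of $G_k$ are at most $F+\eta\le2F$ in absolute value. Padding with zeros, we obtain vectors in $\mathbb R^r$ with

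$$G_k(u,w)=\langle\phi(u),\psi(w)\rangle,\qquad\|\phi(u)\|^2\le r,\qquad\|\psi(w)\|\le2F\sqrt r.\tag{5}$$

These vectors are used only in the analysis. Put

$$\lambda=\frac{\eta^2}{16rF^2},\qquad\Lambda=\lambda I+\sum_{p\in P_k}\pi_k(p)\phi(p)\phi(p)^{\mathsf T}.$$

Suppose that step 3 selects cut $k$, and let $u=x_{\le k}$. Define

$$\ell(p)=L_{k+1}(px_{k+1},b_{k+1})-L_k(p,b_k),$$

$$\theta=\sum_jb_{k+1,j}\,\psi(x_{k+1}s_{k+1,j})-\sum_jb_{k,j}\,\psi(s_{k,j}).$$

Both coefficient vectors have $\ell_1$ norm at most $\beta$. Hence $|\ell(p)-\langle\theta,\phi(p)\rangle|\le2\tau$ for every prefix $p$, and $\lambda\|\theta\|^2\le\tau^2$.

The defect bound says $\|\ell\|_k\le14\tau$, whereas $\ell(u)=h_{k+1}-h_k>\Gamma$. Consequently

$$\theta^{\mathsf T}\Lambda\theta\le\tau^2+(16\tau)^2=257\tau^2,\qquad\langle\theta,\phi(u)\rangle>43\sqrt r\,\tau.$$

By Cauchy–Schwarz, $\phi(u)^{\mathsf T}\Lambda^{-1}\phi(u)>43^2r/257>7r$. Adding the test produces a matrix

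$$\Lambda'\succeq\frac r{r+1}\Big(\Lambda+\frac1r\phi(u)\phi(u)^{\mathsf T}\Big).$$

Since $(r/(r+1))^r\ge1/e$, we get $\det\Lambda'\ge(8/e)\det\Lambda>e\det\Lambda$.

Initially $\det\Lambda=\lambda^r$. The weights always total at most one, so $\operatorname{tr}\Lambda\le r(1+\lambda)$ and $\det\Lambda\le(1+\lambda)^r$. Thus cut $k$ is selected at most $r\ln(1+1/\lambda)\le R$ times. ∎

### Proof of Theorem 1

There are at most $(d-1)R$ rounds that add a test. Each uses one evaluation in step 2, at most $M\lceil\log_2d\rceil$ in step 3, and at most $M+NM$ in step 4. Initialization and the last round together use at most $M(N+\lceil\log_2d\rceil+2)$. This proves the evaluation bound, and Lemma 5 gives the operation count.

On $\mathcal E$, any returned point satisfies

$$f(\hat x)=h_d\le h_1+(d-1)\Gamma\le f(x^*)+8\tau+45(d-1)\sqrt r\,\tau,$$

which implies (2). This deduction does not use the rank hypothesis. When that hypothesis holds, Lemmas 5 and 6 exclude failure on $\mathcal E$. ∎

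### Establishing visibility

We prove Proposition 3. Suppose that a column of $G_k$ is an exact combination of sampled columns, with $\|b\|_1\le\beta$. Then the corresponding error for $f$ is at most $(1+\beta)\eta\le2\beta\eta$. It therefore suffices to find such combinations.

*Part 1.* We use the following result (Theorem 14 of ref. 22). Let $W$ be a random vector in $\mathbb R^r$, and suppose that every closed halfspace containing $\theta$ has probability at least $\alpha$. Then the convex hull of $n\ge3r/\alpha$ independent copies of $W$ contains $\theta$ with probability at least $1/2$.

Take $\psi$ from (5), let $W=\pm\psi(s)$ with an independent fair sign, and let $\theta=\psi(x^*_{>k})/\beta$. Every linear functional of $\psi$ lies in $V_k$, so the hypothesis allows $\alpha=p/2$. Multiplying the resulting convex combination by $\beta$ gives the required coefficients.

*Part 2.* If $V_k=\{0\}$, take $b=0$. Otherwise let $\psi$ now list an orthonormal basis of $V_k$. Then $\mathbb E\,\psi(s)\psi(s)^{\mathsf T}=I$ and $\|\psi(w)\|^2\le\kappa$.

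The matrix Chernoff inequality [23] says that the average of $m$ independent positive semidefinite matrices, of order at most $r$, mean $I$ and norm at most $\kappa$, fails to dominate $I/2$ with probability at most $re^{-m/(8\kappa)}$. Hence $\Sigma=m^{-1}\sum_j\psi(s_j)\psi(s_j)^{\mathsf T}\succeq I/2$ with probability at least $1/2$.

Put $b_j=m^{-1}\psi(s_j)^{\mathsf T}\Sigma^{-1}\psi(w)$. Then $\sum_jb_j\psi(s_j)=\psi(w)$, and Cauchy–Schwarz gives

$$\|b\|_1^2\le\psi(w)^{\mathsf T}\Sigma^{-1}\psi(w)\le2\kappa.$$

*Part 3.* The space $V_k$ lies in the span $U$ of the functions of at most $q$ suffix variables, and

$$\dim U\le\sum_{j\le q}\binom dj(N-1)^j\le(dN)^q.$$

The sum of squares of an orthonormal basis of $U$ does not depend on the basis. It is therefore invariant under relabelling the values of each variable, so it is constant and equal to $\dim U$. Cauchy–Schwarz proves the claim.

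*Part 4.* The point $x^*$ minimizes $f$ because $f_1(x^*)=0$. Take the $G_k$ to be the unfoldings of $f$. On suffixes with $x_d\in Y$, each $v\in V_k$ is a sum of univariate functions. If $\bar v^2$ is its mean square there, part 3 gives $v^2\le dN\bar v^2$ there. At least a fraction $1/(2dN)$ of these suffixes therefore satisfy

$$v^2\ge\bar v^2/2\ge v(x^*_{>k})^2/(2dN).$$

They are drawn from a set containing at least half of all suffixes, which gives $p=1/(4dN)$. ∎

### Lower bound on the number of evaluations

We prove Theorem 4(a). Choose the largest integers $a,a'$ with $2^{a+1}+1\le r$ and $6\cdot2^{a'}\le m$. Then $2^a\ge r/4$, $2^{a'}\ge m/12$ and $a'>a$. Put $n=d-a-a'\ge d/2$ and $D=\lfloor(N-1)/2\rfloor$, so that $2D\ge N/2$. Write

$$x=(\sigma,z,y)\in\{0,1\}^a\times\{-D,\dots,D\}^n\times\{0,1\}^{a'}.$$

Let $y'$ denote the first $a$ bits of $y$. For $z\ne0$, let $\operatorname{first}(z)$ be the position and value of its first nonzero entry, and let $\operatorname{sg}(z)$ be the sign of that entry. Put $\operatorname{sg}(0)=0$. For a hidden index $\nu=(\sigma^*,(i,c),y^*)$ with $c\ne0$, define

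$$f_\nu(x)=\mathbf 1[\sigma=y']\operatorname{sg}(z)-3\cdot\mathbf 1[(\sigma,\operatorname{first}(z),y)=\nu].$$

The number of indices is $K=2^a\cdot2Dn\cdot2^{a'}\ge dNrm/192$. Points matching $\nu$ have a common value at most $-2$. All other points have value at least $-1$.

*Rank.* The second term is a product over variables and has rank one. For the first term, a cut within $\sigma$ has at most $2^a$ rows. At a cut within $z$, a row is determined up to sign by $\sigma$ and by whether a nonzero entry has occurred. At a cut after all of $z$, each row is a multiple of one of at most $2^a$ indicator functions. The total rank is at most $2^{a+1}+1\le r$.

*Visibility.* Let $x^*=(\sigma^*,z^*,y^*)$, where $z^*$ is zero before position $i$, equals $c$ there, and equals one afterwards. A suffix containing all of $y$, with $y\ne y^*$, makes the second term vanish. We distinguish three kinds of cut.

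- *After the $i$th entry of $z$.* A suffix has the same column as $x^*$ if its $y$ entries agree with $y^*$ and its first $z$ entry, if any, is positive.

- *After all of $\sigma$ but before that entry.* Let $\bar z$ be the part of $z$ in the prefix. A suffix with $y\ne y^*$, $y'=\rho$ and first $z$ entry of sign $\varepsilon$ has column
$$C_{\rho,\varepsilon}=\mathbf 1[\sigma=\rho]\big(\operatorname{sg}(\bar z)+\varepsilon\mathbf 1[\bar z=0]\big).$$
The column of $x^*$ is $C_{(y^*)',\operatorname{sign}c}-\frac32(C_{\sigma^*,+}-C_{\sigma^*,-})$.

- *Within $\sigma$.* The column of $x^*$ combines at most two coordinate vectors, with coefficients of total size at most four. The coordinate vector of a prefix $\rho$ is the column of any suffix with $z_1>0$, $y\ne y^*$ and $y'=(\rho,\sigma_{>k})$.

In each case at most three types of column are needed, and $\|b\|_1\le4$. Because $a'>a$, each type has probability at least $2^{-a'}/3$. All needed types occur among $m$ samples with probability at least $1-3e^{-2}>1/2$.

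*Indistinguishability.* Fix the randomness of an algorithm making at most $Q$ evaluations, and run it on the first term alone. Its queries and output match at most $Q+1$ indices. For every other index $\nu$, the run on $f_\nu$ is identical and has error at least one. Averaging over $\nu$ and the randomness gives $1/2\le(Q+1)/K$, as required. ∎

### Lower bound on the error

We prove Theorem 4(b). Put $\rho=r-2\ge r/3$ and $\gamma=\sqrt{3t/\rho}$. There are characters $\chi_1,\dots,\chi_\rho:\mathbb F_2^t\to\{\pm1\}$ with

$$\Big|\rho^{-1}\sum_j\chi_j(\sigma)\Big|\le\gamma\qquad\text{for all }\sigma\ne0.$$

Indeed, for independent random characters, Hoeffding's inequality bounds the failure probability by $2(2^t-1)e^{-3t/2}<1$.

Let $n=\lfloor(d-t-1)/2\rfloor$. The hypotheses give $d/4\le n\le d/2\le N$ and $n\ge t\log_2\beta$. Write

$$x=(\sigma,z,y,j)\in\mathbb F_2^t\times[N]^n\times[N]^n\times[r],$$

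with one initial single-valued variable if needed. Set $c(\sigma,j)=1+\chi_j(\sigma)$ for $j\le\rho$, $c(\sigma,r-1)=1$ and $c(\sigma,r)=0$.

For a hidden index $\nu=(\sigma^*,z^*,y^*)$, let $H(z)$ and $J(y)$ count the coordinates agreeing with $z^*$ and $y^*$. Define

$$K(\sigma)=\rho^{-1}\sum_j\chi_j(\sigma)\chi_j(\sigma^*),\qquad e(x)=-\frac{\eta}{2t\gamma}\,K(\sigma)H(z)(\beta/2)^{J(y)/n}.$$

Then

$$E:=\max|e|=\frac{\eta n\beta}{4t\gamma}\ge\frac{d\beta\sqrt r\,\eta}{48t^{3/2}}>\eta.$$

Put $C=2E^2/\eta\ge2E$ and

$$g=Cc+e,\qquad f_\nu=Cc+e\,\mathbf 1[|e|>\eta].$$

We have $|f_\nu-g|\le\eta$ and $|f_\nu|\le5E^2/\eta\le d^2\beta^2r\eta$. The point $x^*=(\sigma^*,z^*,y^*,r)$ is a global minimizer, with value $-E$.

*Rank.* Fix a cut, and let $\bar\chi_j$ be the factor of $\chi_j$ that depends on the prefix. The columns of $g$ lie in the span of $1,\bar\chi_1,\dots,\bar\chi_\rho$ and at most one further function. For a cut within $z$, this function is $K$ times the number of prefix agreements. For a cut after all of $z$, it is $KH$ times the prefix factor of $(\beta/2)^{J/n}$. Hence $f_\nu$ has $\eta$-rank at most $\rho+2=r$.

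*Visibility.* With probability at least $1-re^{-m/r}\ge1/2$, the sample contains, for each $j\in[r]$, a suffix $s_j$ ending in $j$. Put $w^*=x^*_{>k}$. We claim that

$$g(\cdot,w^*)=\alpha\,g(\cdot,s_r)+\sum_{j\le\rho}\alpha_j\bar\chi_j,\qquad0\le\alpha\le\beta/2,\quad\sum_j|\alpha_j|\le E.\tag{6}$$

Both $w^*$ and $s_r$ end in $r$, so $g=e$ on their columns. If the prefix contains no entry of $z$, take $\alpha=0$ and expand $K$. Otherwise take $\alpha=(\beta/2)^{\Delta J/n}$, where $\Delta J\in[0,n]$ is the number of disagreements of $s_r$ with $y^*$. For a cut within $z$, the remainder is $K$ times a constant of absolute value at most $E$. For a cut after all of $z$, the remainder is zero. This proves (6).

Each $\bar\chi_j$ is uniformly within $2E/C$ of

$$\pm C^{-1}\big(g(\cdot,s_j)-g(\cdot,s_{r-1})\big).$$

Substitution in (6) gives coefficients of total size at most $\beta/2+2E/C\le\beta$, with error at most $2E^2/C=\eta$. Replacing $g$ by $f_\nu$ adds at most $(1+\beta)\eta$. The total error is at most $(2+\beta)\eta\le2\beta\eta$, so $x^*$ is $(m,\beta)$-visible.

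*Indistinguishability.* If $\sigma\ne\sigma^*$, $H(z)\le t$ and $J(y)\le t$, then

$$|e(x)|\le\frac\eta2(\beta/2)^{t/n}\le\eta,$$

so $f_\nu(x)=Cc(\sigma,j)\ge0$. For fixed $x$ and uniform $\nu$, one of these three conditions fails with probability at most

$$2^{-t}+2\binom n{t+1}N^{-t-1}\le2^{-t}+\frac2{(t+1)!}\le3\cdot2^{-t}.$$

Fix the randomness of an algorithm making at most $Q$ evaluations, and run it on $Cc$. With probability at least $1-3(Q+1)2^{-t}\ge3/4$ over $\nu$, all its queries and its output satisfy the three conditions. Its run on $f_\nu$ is then identical and has error at least $E$. Averaging over the randomness yields the required member of the family.

*The gap.* If $r\ge12t+2$, then $\gamma\le1/2$. At a point of negative value, $c=0$, $K>0$ and $e<-\eta$. Increasing $H$, or increasing $(\beta/2)^{J/n}$, then lowers the value strictly. Every negative local minimum therefore has value $-EK(\sigma)$. This is the global minimum if $\sigma=\sigma^*$, and is at least $-E/2$ otherwise. Hence $\Delta f\ge E/2$. ∎

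## References

1. Li, B. et al. Machine learning-enabled globally guaranteed evolutionary computation. *Nat. Mach. Intell.* **5**, 457–467 (2023).
2. Oseledets, I. & Tyrtyshnikov, E. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* **432**, 70–88 (2010).
3. Sozykin, K. et al. TTOpt: a maximum volume quantized tensor train-based optimization and its application to reinforcement learning. In *NeurIPS* (2022).
4. Dolgov, S. & Savostyanov, D. Tensor cross interpolation for global discrete optimization with application to Bayesian network inference. arXiv:2502.12940 (2025).
5. Savostyanov, D. V. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.* **458**, 217–244 (2014).
6. Qin, Z. et al. Error analysis of tensor-train cross approximation. In *NeurIPS* (2022).
7. Shin, S., Sweke, R. & Eisert, J. Learning quantum functions using tensor cross interpolation. arXiv:2611.35116 (2026).
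8. Chertkov, A., Ryzhakov, G., Novikov, G. & Oseledets, I. Optimization of functions given in the tensor train format. arXiv:2209.14808 (2022).
9. Krishnamurthy, A. & Singh, A. Low-rank matrix and tensor completion via adaptive sampling. In *NIPS* (2013).
10. Liu, A. & Moitra, A. Model stealing for any low-rank language model. In *STOC* (2025).
11. Golowich, N., Liu, A. & Shetty, A. Provably learning from modern language models via low logit rank. arXiv:2512.09892 (2025).
12. Liu, Q., Netrapalli, P., Szepesvári, C. & Jin, C. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. In *STOC* (2023).
13. Wen, Z. & Van Roy, B. Efficient exploration and value function generalization in deterministic systems. In *NIPS* (2013).
14. Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. & Schapire, R. E. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML* (2017).
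15. Rivest, R. L. & Schapire, R. E. Inference of finite automata using homing sequences. *Inf. Comput.* **103**, 299–347 (1993).
16. Wynn, H. P. The sequential generation of D-optimum experimental designs. *Ann. Math. Stat.* **41**, 1655–1664 (1970).
17. Aharonov, D., Arad, I. & Irani, S. An efficient algorithm for approximating 1D ground states. arXiv:0910.5055 (2009).
18. Varadarajan, K., Venkatesh, S., Ye, Y. & Zhang, J. Approximating the radii of point sets. *SIAM J. Comput.* **36**, 1764–1776 (2007).
19. Du, S. S., Kakade, S. M., Wang, R. & Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR* (2020).
20. Lattimore, T., Szepesvári, C. & Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. In *ICML* (2020).
21. Sidiropoulos, N. D., Karakasis, P. & Konar, A. Minimizing low-rank models of high-order tensors: hardness, span, tight relaxation, and applications. arXiv:2210.11413 (2022).
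22. Hayakawa, S., Lyons, T. & Oberhauser, H. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields* **185**, 705–746 (2023); arXiv:2101.04250.
23. Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434 (2012).
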